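# RIEMANNIAN FLOW MATCHING FOR ARBITRARY DATA: STABLE TRANSPORT ACROSS THE CUT LOCUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for Riemannian Flow Matching assume that the population velocity is Lipschitz or smoother. On a compact manifold this can fail for the simplest targets. The cut locus gives the conditional paths sharp edges, and early stopping does not remove them. We show that the assumption can be dropped. On every compact manifold and for every target distribution, the population velocity generates a deterministic flow that carries the base distribution exactly to the target. Moreover, every bounded measurable field with small training loss produces accurate samples, provided that the sampler slightly jitters the point at which it queries the field. The required loss and number of steps are polynomial in the accuracy, with exponents independent of the dimension, the geometry and the data. The proof identifies the density transported by a locally averaged velocity as a local harmonic mean, and controls the error by showing that nearby edges are nearly parallel.

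## 1 INTRODUCTION

Directions, torsion angles and rotations take values in compact manifolds, and Riemannian Flow Matching (RFM) (Chen & Lipman, 2024) is a standard way to model them. It joins base samples to data points by geodesics, regresses the geodesic velocity on time and position, and integrates the fitted field. The basic question is whether a small regression loss certifies good samples.

Baheri (2026) gives a positive answer under three hypotheses on the population path: its densities are bounded above and below, its velocity is Lipschitz, and that velocity generates the path. The learned field must also be $L$-Lipschitz, and the bound grows exponentially in $L$. Relaxing path consistency is left there as an open direction.

These hypotheses are more restrictive than their Euclidean counterparts. A Gaussian base smooths any compactly supported target at every time $t<1$. On a compact manifold, the conditional law of the interpolant is instead supported on a shrunken copy of an injectivity domain, and its density can jump at the boundary. For two atoms on the circle, the population velocity is discontinuous at every $t\in(0,1/2)$. A general target superposes a continuum of such edges and also creates regions of zero density, where the loss does not constrain the network.

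**Our contributions.** We treat every compact manifold and every Borel target, and we leave the training procedure unchanged.

- **Path consistency always holds.** The population velocity generates a deterministic flow whose marginals are the training marginals. It is unique among solutions dominated by those marginals (Theorem 1).
- **The training loss alone controls the samples.** We prove a polynomial flow-to-measure bound for every bounded measurable field. It covers the ODE of the locally averaged field and an Euler sampler with one jittered query per step (Theorem 2). Without the averaging, the statement is false.
- **An end-to-end guarantee with no assumption on the data.** The bound combines with least squares over any class of bounded fields. One fixed sequence of classes learns all distributions at a uniform polynomial rate (Corollary 1).

**Organization.** Section 2 reviews earlier work and Section 3 states the results. Section 4 uses standard manifolds to illustrate the difficulties and the idea of the proof. The appendices contain the proofs.

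## 2 RELATED WORK

**Sampling from an $L^2$-accurate field.** For Euclidean diffusion models, an $L^2$-accurate score gives polynomial guarantees for any compactly supported target (Chen et al., 2023a). Results for ODE samplers use a corrector step (Chen et al., 2023b) or derivative bounds on the learned field (Benton et al., 2024; Huang et al., 2025). Zhou (2026) shows that a small velocity error need not give Wasserstein convergence. Stéphanovitch (2026) and Gao & Jiao (2026) derive one-sided Lipschitz bounds from regularity of the target. The guarantees for general data rely on Gaussian smoothing and on the score. Geodesic RFM provides neither.

**Generative modeling on manifolds.** Riemannian diffusion models are smoothed by the heat kernel and have been analyzed by De Bortoli et al. (2022) and Xu et al. (2026). For RFM, the closest results are those of Baheri (2026) and Guan et al. (2026). On compact manifolds, the latter prove total variation bounds when the population velocity is $C^2$ and the learned field is close to it in $C^1$. They verify the population hypothesis for smooth positive densities on $S^d$, $d\ge4$. Like Guan et al. and Huang et al., we bound total variation by the residual of a continuity equation. For discontinuous velocities, however, the residual must be evaluated at a new density. To our knowledge, no earlier guarantee covers all targets on all compact manifolds.

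**Transport by rough fields.** Theorem 1 combines a geometric estimate with the theory of DiPerna & Lions (1989) and Ambrosio (2004). Applying that theory to the space-time flux follows Ambrosio, Bouchut & De Lellis (2004). The general theory does not give Theorem 2. Its standard stability estimates are logarithmic for Sobolev fields (Crippa & De Lellis, 2008), and quantifying Ambrosio's argument gives much weaker rates (Huysmans & Said, 2025). Harmonic means are classical in the homogenization of layered media, and we adapt that idea. Lipschitz continuity of the cut time is due to Itoh & Tanaka (2001), and semiconcavity of the conjugate time to Castelpietra & Rifford (2010). We need uniform semiconcavity of the cut time and include a proof.

## 3 MAIN RESULTS

### 3.1 SETTING AND SAMPLER

Let $(\mathcal M,g)$ have dimension $d$ and diameter $R$. Draw $X_0\sim\mu_0$ and $X_1\sim\mu^*$ independently. Let $(X_t)_{0\le t\le1}$ be the almost surely unique minimizing geodesic between them. Its velocity $Y_t=\log_{X_t}(X_1)/(1-t)$ has norm at most $R$. For $t<1$, the point $X_t$ has a density $p_t$.

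**Regression target and excess risk.** Put $v^\dagger(t,z)=\mathbb E[Y_t\mid X_t=z]$, with $v^\dagger=0$ where $p_t=0$. The excess flow matching risk of a field $v$ is
$$\mathcal E(v)=\int_0^1\!\!\int_{\mathcal M}|v-v^\dagger|^2\,p_t\,dz\,dt .$$

**Jittered queries.** Fix a smooth radial probability density $\phi$ supported in the unit ball of $\mathbb R^{1+d}$. For a small $\delta>0$, a *jittered query* of $v$ at $(t,z)$ draws $(a,u)\in\mathbb R\times T_z\mathcal M$ from $\phi$ and returns
$$P\,v\big(t+\delta a,\ \exp_z(\delta u)\big)\in T_z\mathcal M .$$
Here and below, $P$ denotes parallel transport along the short geodesic. We write $Sv(t,z)$ for the mean of the query.

**Sampler.** The sampler starts from $\mu_0$ at time $\tau$ and stops at time $1-\tau$. For $K<\infty$, put $h=(1-2\tau)/K$ and
$$Z_{k+1}=\exp_{Z_k}(hV_k),\qquad 0\le k<K,$$
where $V_k$ is a fresh jittered query at $(\tau+kh,Z_k)$. For $K=\infty$, solve the deterministic ODE $\dot Z_t=Sv(t,Z_t)$. In either case, $\hat\mu$ denotes the output law.

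### 3.2 ASSUMPTIONS

**Assumption 1** (Manifold and base). *$\mathcal M$ is smooth, compact, connected and without boundary. The base $\mu_0$ has a smooth positive density $\rho_0$.*

**Assumption 2** (Learned fields). *The fields given to the sampler are Borel measurable and satisfy $|v|\le R$.*

**Remark 1.** Assumption 2 can be enforced by clipping, which cannot increase $\mathcal E$. The target $\mu^*$ is any Borel probability measure. Throughout, the constants $c,C,\tau_0$ depend only on $(\mathcal M,g,\mu_0,\phi)$.

### 3.3 GUARANTEES: FROM REGRESSION TO TRANSPORT

**Theorem 1** (Path consistency). *For every $\mu^*$ there is a measurable family of maps $\Phi_t$, $0\le t\le1$, with the following properties.*

1. *For $\mu_0$-almost every $z$, the curve $t\mapsto\Phi_t(z)$ is a Lipschitz solution of $\dot z_t=v^\dagger(t,z_t)$ starting at $z$.*
2. *$(\Phi_t)_\#\mu_0=\mathrm{Law}(X_t)$ for every $t$. In particular, $(\Phi_1)_\#\mu_0=\mu^*$.*
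3. *Suppose $(Z_t)$ is a random solution with $Z_0\sim\mu_0$, and that for some constant $\Lambda$ we have $\mathrm{Law}(Z_t)\le\Lambda p_t$ for all $t<1$. Then $Z_t=\Phi_t(Z_0)$ for all $t$, almost surely.*

**Theorem 2** (Flow-to-measure stability without regularity). *Let $\mu^*$ be any target, let $v$ satisfy Assumption 2, and suppose $\mathcal E(v)\le\varepsilon^2$. For $0<\tau\le\tau_0$, $0<\delta\le\tau^{50}$ and $K\in\mathbb N\cup\{\infty\}$,*
$$\|\hat\mu-p_{1-\tau}\|_{\rm TV}+W_1(\hat\mu,\mu^*)+W_2^2(\hat\mu,\mu^*)\le C\Big(\tau+\frac{\varepsilon}{\delta^{7/5}}+\frac{1}{K\delta^{12/5}}\Big).$$
*In particular, for small $\varepsilon$ the choices $\tau=\varepsilon^{1/71}$, $\delta=\tau^{50}$ and $K\ge\tau^{-121}$ give error at most $C\varepsilon^{1/71}$.*

**Remark 2** (How geometry enters). The exponents are absolute, so geometry enters this bound only through constants. We have not optimized the exponents and do not expect them to be sharp. The constants may depend on $d$ and on derivatives of the curvature.

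Now take $n$ independent training tuples $(T_i,X^{(i)}_{T_i},Y^{(i)}_{T_i})$ with uniformly distributed times. Let $\hat v$ minimize the average squared loss up to $\eta$ over a class $\mathcal F_n$ of fields satisfying Assumption 2. With $\mathcal N$ denoting covering numbers, put
$$\Delta_n=\inf_{v\in\mathcal F_n}\mathcal E(v)+\eta+\inf_{a>0}\Big\{a+\frac{1+\log\mathcal N(\mathcal F_n,a,\|\cdot\|_\infty)}n\Big\}.$$

**Corollary 1** (End-to-end bound). *Suppose $\Delta_n\le\Delta\le\tau_0^{142}$. Run the sampler on $\hat v$ with $\tau=\Delta^{1/142}$, $\delta=\tau^{50}$ and $K\ge\tau^{-121}$. Then*
$$\mathbb E\big[W_1(\hat\mu,\mu^*)+W_2^2(\hat\mu,\mu^*)\big]\le C\Delta^{1/142}.$$
*For $n\geq2$ there are classes of piecewise constant fields, independent of $\mu^*$, with $\Delta_n\le Cn^{-1/(d+2)}\log n+\eta$ for every $\mu^*$.*

**Corollary 2** (The transport map is recovered). *Fix $\mu^*$, take $K=\infty$, and let $\tau+\varepsilon\delta^{-7/5}\to0$ in Theorem 2. Hold the sampler's trajectory constant outside $[\tau,1-\tau]$. Then it converges in probability, uniformly in time, to $t\mapsto\Phi_t(Z_0)$.*

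**Summary.** The sampling error is bounded by an endpoint term, a regression term and a solver term. None of them involves a Lipschitz constant, a density bound or a misspecification gap.

## 4 EXAMPLES ON THE CIRCLE, THE TORUS AND THE SPHERE

The base is uniform in this section, and $s=1-t$.

**The velocity is discontinuous.** On $\mathbb R/2\pi\mathbb Z$, let $\mu^*$ put equal masses at $0$ and $\pi$. For $0<t<1/2$,
$$v^\dagger(t,z)=-\frac zs\quad(0<z<\pi t),\qquad v^\dagger(t,z)=\frac{\pi/2-z}{s}\quad(\pi t<z<\pi s).$$
The jump is upward, so even a one-sided Lipschitz bound fails. On the square torus, $s\,v^\dagger(t,z)$ is the mean displacement from $z$ to the data in the cube of side $2\pi s$ centered at $z$. It can jump whenever a face passes an atom. On $S^d$ with $d\ge2$, the conditional densities vanish continuously at their edges, but regions of zero density remain.

**The averaging cannot simply be omitted.** Let $\mu^*$ be uniform on the circle, so that $v^\dagger=0$. For $t<1/2$, take $v=-k^{-1/2}\sin(kz)$. This flow multiplies $\tan(kz/2)$ by $e^{-\sqrt k/2}$, so all but $o(1)$ of the mass arrives within $k^{-2}$ of the grid $2\pi\mathbb Z/k$. For $t\ge1/2$, let $v$ be smooth with values in $[0,1]$, equal to one on the tubes
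$$|z-2\pi i/k-(t-\tfrac12)|\le k^{-2},\qquad 0\le i<k/2,$$
and zero outside the tubes of twice the width. Then $\mathcal E(v)=O(1/k)$. Yet the exact flow leaves mass $o(1)$ in the arc $(0,1/2)$, so its Wasserstein error does not tend to zero.

**Why a harmonic mean appears.** Consider a single flat edge with constant densities $p_-\ne p_+$ on its two sides. Conservation of mass says that the normal velocity relative to the edge is $F/p$ for a constant flux $F$. After averaging, this velocity is $F\,S(1/p)$. The obvious comparison density $Sp$ then has flux $F\cdot Sp\cdot S(1/p)$. When $F\ne0$, this varies by a fixed amount across the edge, however small $\delta$ is. The density
$$q=1/S(1/p)$$
has flux exactly $F$. The main step of the proof shows that this cancellation survives, with a polynomial error, when arbitrarily many curved edges are superposed.

## 5 CONCLUSION

Geodesic RFM is well posed for every distribution on every compact manifold. With jittered queries, its training loss controls its sampling error polynomially. Three questions remain open here: the optimal exponents, the dependence of the constants on the dimension, and Wasserstein convergence of the unjittered Euler scheme driven by the exact discontinuous velocity.

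## A GEOMETRY OF THE CONDITIONAL PATHS

Write $s=1-t$ and let $r_0$ be the injectivity radius. Space-time $\mathbb R\times\mathcal M$ has the product metric, points $\zeta=(t,z)$, covariant derivative $D$ and divergence $\operatorname{Div}$. Open balls are denoted by $\mathcal B$, and $Q_a=[a,1-a]\times\mathcal M$. Fix a smooth function $\varrho$ on $\mathcal M^2$ with $d_{\mathcal M}^2\le\varrho\le Cd_{\mathcal M}^2$, equal to $d_{\mathcal M}^2$ where $d_{\mathcal M}\le r_0/2$.

For $u\in T_x\mathcal M$, let $J_x(u)$ and $\sigma_x(u)$ be the determinant and least singular value of $(d\exp_x)_u$. Let $c_x\in[r_0,R]$ be the cut time, a continuous function on the unit sphere of $T_x\mathcal M$, and put
$$\Gamma_x(u)=|u|/c_x(u/|u|),\qquad \Gamma_x(0)=0.$$
The geodesic $\gamma_u(a)=\exp_x(au)$ is minimizing on $[0,1]$ exactly when $\Gamma_x(u)\le1$. We write $\mathsf I$ for the index form. One-sided Hessian bounds are meant in the sense of smooth barriers, which implies the distributional sense.

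**Lemma 1.** *Uniformly in $x$:*

*(a) $\Gamma_x$ is Lipschitz, and $\nabla^2\Gamma_x(u)\ge-C/|u|$ for $u\ne0$.*

*(b) $\sigma_x(u)\ge c(1-\Gamma_x(u))$ whenever $\Gamma_x(u)\le1$.*

*Proof.* (a) We use the broken geodesics of Morse theory. Fix an integer $N>8R/r_0$. For $|u|\le2R$ and $m\in(T_x\mathcal M)^{N-1}$, transport $m_i$ along $\gamma_u$ to $\gamma_u(i/N)$ and let $x_i$ be its exponential there. With $x_0=x$ and $x_N=\gamma_u(1)$, set
$$F(u,m)=N\sum_{i=1}^N\varrho(x_{i-1},x_i)-|u|^2 .$$
This function is smooth, and both $F$ and $\nabla_mF$ vanish at $m=0$. Hence $G(u,r,\theta)=F(u,r\theta)/r^2$, for $|\theta|=1$, extends smoothly to $r=0$. Its derivatives are uniformly bounded for $0\le r\le NR$. By Cauchy–Schwarz, $G\ge0$ whenever $\Gamma_x(u)\le1$.

We claim that for each $u$ with $\Gamma_x(u)=1$ there is a pair $(r,\theta)$ with
$$G(u,r,\theta)=0,\qquad \partial_aG(au,r,\theta)\big|_{a=1}\le-c. \tag{1}$$

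Suppose first that a second minimizing geodesic $\tilde\gamma$ has the same endpoints as $\gamma_u$. Choose shortest vectors $m_i$ with $x_i=\tilde\gamma(i/N)$. Then $F(u,m)=0$. The interior vertices are critical, so the first variation formula gives
$$\partial_aF(au,m)\big|_{a=1}=2\langle\dot{\tilde\gamma}(1),\dot\gamma_u(1)\rangle-2|u|^2=-|\dot{\tilde\gamma}(1)-\dot\gamma_u(1)|^2 .$$
Geodesics depend smoothly on their terminal velocity, so this is at most $-c|m|^2$. Thus (1) holds with $r\theta=m$.

Otherwise there is a nonzero Jacobi field $V$ with $V(0)=V(1)=0$. Normalize it so that its values at the points $i/N$ form a unit vector $\theta$. Then $|V'(1)|\ge c$. We have $G(au,0,\theta)=\mathsf I(W_a,W_a)$, where $W_a$ is the broken Jacobi field along $\gamma_{au}$ with interior values $\theta$ and zero end values. The field $V_a=V(a\,\cdot)$ is Jacobi along $\gamma_{au}$, and $W_a-V_a=O(|a-1|)$ in the piecewise $C^1$ norm. Therefore
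$$\begin{aligned}\mathsf I(W_a,W_a)&=\mathsf I(V_a,V_a)+2\mathsf I(V_a,W_a-V_a)+O(|a-1|^2)\\&=-\langle V_a'(1),V_a(1)\rangle+O(|a-1|^2)=-(a-1)|V'(1)|^2+O(|a-1|^2).\end{aligned}$$
This gives (1) with $r=0$.

By (1) and the implicit function theorem, the zero set of $G(\cdot,r,\theta)$ near $u$ is a radial graph, with uniform $C^2$ bounds on a neighborhood of uniform size. Geodesics that end just beyond this graph are not minimizing. The graph is therefore an upper barrier for $c_x$ touching it at $u/|u|$. So $c_x$ is uniformly Lipschitz and semiconcave, and (a) follows by homogeneity.

(b) Put $a_0=1-\Gamma_x(u)$ and $\sigma=\sigma_x(u)$, and assume $a_0>0$. The geodesic $\gamma_u$ minimizes on $[0,1+a_0]$. Take a Jacobi field with $V(0)=0$, $|V'(0)|=1$ and $|V(1)|=\sigma$. We may assume that $\sigma$ is small, in which case $|V'(1)|\ge c$.

In a parallel frame, let $W(a)=V(a)+a(w-V(1))$ on $[0,1]$, and let $W$ decrease linearly from $w$ to $0$ on $[1,1+a_0]$. Then
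$$0\le\mathsf I(W,W)\le C\sigma+2\langle V'(1),w\rangle+C|w|^2/a_0 .$$
Taking $w=-a_0V'(1)/C$ gives $\sigma\ge ca_0$. ∎

**The conditional flux.** Define the *exit time* $e_x(z)=1-\Gamma_x(\log_xz)$. It extends continuously by zero to the cut locus of $x$. For $0<t<1$ with $t\le e_x(z)$, put $w=\log_xz$, $u=w/s$ and
$$\kappa^x(t,z)=\frac{\rho_0(\exp_xu)\,J_x(u)}{s^dJ_x(w)},\qquad b^x=\kappa^x\cdot\big(1,\,-(d\exp_x)_wu\big).$$
Given $X_1=x$, we have $X_t=\exp_x(s\log_xX_0)$. By change of variables, its density is $p^x=\kappa^x\mathbf 1\{t<e_x\}$ and its space-time flux is $B^x=b^x\mathbf 1\{t<e_x\}$. We use the everywhere defined representatives
$$p=\int p^x\,d\mu^*(x),\qquad B=\int B^x\,d\mu^*(x)=p\,(1,v^\dagger).$$
Differentiating $\mathbb Ef(X_t)$ for smooth $f$ shows that $\operatorname{Div}B=0$.

Let $n_x=(1,-\nabla e_x)$, and let $\Sigma_x$ be the image of the volume measure under $z\mapsto(e_x(z),z)$. Then
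$$DB^x=(Db^x)\mathbf 1\{t<e_x\}-(b^x\otimes n_x)\,\Sigma_x. \tag{2}$$

**Lemma 2.** *Uniformly in $x$ and $\mu^*$:*

*(a) $\langle b^x(e_x(z),z),n_x(z)\rangle=0$ for almost every $z$.*

*(b) The time marginals of the measures $|DB|$ and $|\partial_tp|$ are at most $Cs^{-1}\log(2/t)\,dt$ and $Cs^{-1}dt$, respectively.*

*(c) We have $|\nabla e_x|\le C/\tau$ where $e_x\ge\tau/8$, and $\nabla^2e_x\le C\tau^{-3}$ where $\tau/8\le e_x\le1-\tau/8$. On $Q_{\tau/8}\cap\{t<e_x\}$, we have $d_{\mathcal M}(x,z)\le Rs$ and*
$$|b^x|\le Cs^{-d},\qquad|Db^x|\le C\tau^{-2}s^{-d},\qquad|D\kappa^x|\le C\tau^{-2}\frac{\kappa^x}{e_x-t}.$$

*(d) $\operatorname{vol}\{z:|e_x(z)-t|\le W\}\le Cs^{d-1}W$ for $0<W\le s$.*

*Proof.* On the graph $t=e_x$ we have $\Gamma_x(u)=1$. Euler's identity gives $\langle b^x,n_x\rangle=\kappa^x(1-\Gamma_x(u))=0$, which is (a). Up to a null set, the set in (d) is contained in the image under $\exp_x$ of the shell $\{|\Gamma_x-s|\le W\}$. This proves (d).

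Write $\sigma=\sigma_x(w)$. Lemma 1 gives
$$\sigma\ge ce_x\ge ct,\qquad \sigma_x(u)\ge c(e_x-t).$$
Since $|u-w|\le Rt$, each singular value of $d\exp_x$ at $u$ is at most $C$ times the corresponding one at $w$. The cofactor formula for the derivative of a determinant now gives
$$J_x(u)\le CJ_x(w),\qquad |\nabla J_x(u)|\le C\min\Big\{\frac{J_x(w)}\sigma,\frac{J_x(u)}{\sigma_x(u)}\Big\},\qquad|\nabla J_x(w)|\le C\frac{J_x(w)}\sigma .$$
Also $|\nabla w|\le C/\sigma$, $|\nabla^2w|\le C/\sigma^3$ and $|\partial_tu|\le C/s$. It follows that $|b^x|\le Cs^{-d}$ and
$$|Db^x|\le\frac C{s^{d+1}\sigma^2},\qquad|\partial_t\kappa^x|\le\frac C{s^{d+1}\sigma},\qquad|D\log\kappa^x|\le\frac C{s\sigma}\Big(\frac1\sigma+\frac1{\sigma_x(u)}\Big),$$
$$|\nabla e_x|\le\frac C\sigma,\qquad\nabla^2e_x\le\frac C{|w|\sigma^2}+\frac C{\sigma^3}.$$
These bounds imply (c), because one of $s,t$ is at least $1/2$.

For (b), use $dz=s^dJ_x(w)\,du$ and $J_x(w)\le C\sigma$. At a fixed time,
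$$\int|Db^x|\,dz\le\frac Cs\int_{\{\Gamma_x<1\}}\frac{du}{1-s\Gamma_x(u)}\le\frac Cs\log\frac2t,\qquad\int|\partial_t\kappa^x|\,dz\le\frac Cs .$$
On $\{s_1\le s\le s_2\}$, the singular part of (2) has mass at most
$$C\int_{\{s_1\le\Gamma_x\le s_2\}}\Gamma_x(w)^{-d}\,dw\le C\log(s_2/s_1).$$
Integrating in $x$ proves (b). ∎

We record a consequence of (c). Let $\ell\le\tau^3$. Suppose that $\zeta_1,\zeta_2\in Q_{\tau/4}\cap\{t\le e_x\}$ are at distance $O(\ell)$ in space and $O(\ell/\tau)$ in time. Then
$$|b^x(\zeta_1)-Pb^x(\zeta_2)|\le C\tau^{-3}\ell\,s^{-d}. \tag{3}$$
Indeed, the points can be joined below the graph of $e_x$ by going back in time, across in space and forward in time. This path has length $O(\ell/\tau)$.

## B PROOF OF THEOREM 1

We use two published results.

- *Renormalization* (Ambrosio, 2004). If $B\in BV_{\rm loc}$, $\operatorname{Div}B=0$, $f\in L^\infty$ and $\operatorname{Div}(fB)=0$, then $\operatorname{Div}(f^2B)=0$. This statement is local, and it applies in charts to $\sqrt{\det g}\,B$.
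- *Superposition* (Ambrosio, Gigli & Savaré, 2008, Theorem 8.2.1). A weakly continuous curve of probability measures solving the continuity equation with a bounded Borel field is the family of marginals of a random integral curve. We apply this after embedding $\mathcal M$ in Euclidean space.

**Step 1: uniqueness of dominated densities.** Extend $B$ by $(\rho_0,0)$ for $t\le0$. The extension is locally bounded and divergence free on $(-\infty,1)\times\mathcal M$. It lies in $BV_{\rm loc}$ by Lemma 2(b), since $\log(2/t)$ is integrable at zero.

Consider two solutions of the continuity equation for $v^\dagger$ with the same initial value, both dominated by a multiple of $p$. Their difference is $fp$ for a bounded $f$, which we extend by zero to $t<0$. Then $\operatorname{Div}(fB)=0$. By renormalization, $\int f^2p_t\,dz$ is constant in time, and hence zero. The two solutions agree.

**Step 2: the flow is deterministic.** Let $\Pi$ be the law of a random solution as in part 3, and let $A$ be an event. The measures $\mathbf 1_A\Pi$ and $\Pi(A\mid Z_0)\Pi$ have the same initial marginal. By Step 1 and continuity in time, all their marginals agree. For $A=\{Z_t\in E\}$ this gives
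$$\Pi(A)=\mathbb E\big[\Pi(A\mid Z_0)^2\big],$$
so $\Pi(A\mid Z_0)\in\{0,1\}$ almost surely. Taking rational $t$ and a countable basis of sets $E$ shows that the path is a function of $Z_0$.

Superposition provides such a $\Pi$ with marginals $\mathrm{Law}(X_t)$, which defines $\Phi$. Applying the same argument to the average of this law and any competitor proves part 3. ∎

## C PROOF OF THEOREM 2

We construct a smooth function $q$ that is close to $p$ and is almost transported by $Sv^\dagger$. Throughout, $\tau_0$ is sufficiently small. To keep the exponents independent of $d$, we measure densities against the envelope
$$\bar p(t,z)=\int\frac{s}{(s^2+\varrho(x,z))^{(d+1)/2}}\,d\mu^*(x)>0.$$
Direct differentiation and integration give, for $j=1,2$,
$$\int\bar p\,dz\le C,\qquad|D^j\bar p|\le Cs^{-j}\bar p,\qquad\bar p(t,z)\ge cs^{-d}\mu^*\big(\mathcal B(z,10Rs)\big). \tag{4}$$
In particular, $|B|\le Cp\le C\bar p$.

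### C.1 STEP 1: THE NORMAL FLUX IS ALMOST CONTINUOUS

Fix $\ell\le\tau^6$. For a space-time vector $\xi$ at $\zeta$, define
$$\mathcal O(\zeta,\xi)=\sup_{\zeta_1,\zeta_2\in\mathcal B(\zeta,\ell)}\big|\langle PB(\zeta_1)-PB(\zeta_2),\xi\rangle\big| .$$
This is a seminorm in $\xi$. For a vector measure $\nu$, write $\mathcal O(\nu)=\mathcal O(\cdot,d\nu/d|\nu|)\,|\nu|$. Let $\omega(\zeta)=\mathcal O(\zeta,\partial_t)$ be the oscillation of $p$ on $\mathcal B(\zeta,\ell)$.

**Lemma 3.** *We have*
$$\int_{Q_{\tau/2}}\frac{d\,\mathcal O(Dp)}{\bar p}\le C\tau^{-3}\sqrt\ell,\qquad \sup_{\tau/2\le t\le1-\tau/2}\int\omega(t,z)\,dz\le C\tau^{-3}\ell .$$

*Proof.* Define $\mathcal O^x$ in the same way from $B^x$, and put $W=C\ell/\tau$ with $C$ large. On $Q_{\tau/2}$, the function $\mathcal O^x$ vanishes unless $d_{\mathcal M}(x,z)\le2Rs$. Moreover,
$$\mathcal O^x(\zeta,\xi)\le C\tau^{-3}\ell s^{-d}|\xi|+\mathbf 1\{|t-e_x(z)|\le W\}\,\big|\langle b^x(e_x(z),z),\xi\rangle\big|. \tag{5}$$
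To see this, note that if $|t-e_x(z)|>W$, the ball lies on one side of the graph and (3) applies. Otherwise, by (3), every value of $B^x$ in the ball is either zero or within $C\tau^{-3}\ell s^{-d}$ of $b^x(e_x(z),z)$. The bound on $\omega$ follows from (5) and Lemma 2(d).

*Reduction to two data points.* Cover $[\tau/2,1-\tau/2]$ by $O(\log(1/\tau))$ subintervals $I$, on each of which $s_0/2\le s\le s_0$ for some $s_0$. By subadditivity,
$$\mathcal O(Dp)\le\iint\mathcal O^{x'}(Dp^x)\,d\mu^*(x')\,d\mu^*(x).$$
On $I\times\mathcal M$, only pairs with $d_{\mathcal M}(x,x')\le3Rs_0$ contribute. On the support of $Dp^x$, (4) shows that $\bar p$ is at least $cs_0^{-d}$ times the $\mu^*$-mass of these points $x'$. It therefore suffices to prove, for all $x,x'$, that
$$\mathcal O^{x'}(Dp^x)(I\times\mathcal M)\le Cs_0^{-d}\tau^{-2}\sqrt\ell. \tag{6}$$

The absolutely continuous part of $Dp^x$ is bounded by $C\tau^{-2}s_0^{-d}$ and lives over a spatial set of volume $Cs_0^d$. By (5), it contributes at most $Cs_0^{-d}(\tau^{-5}\ell+\tau^{-2}W)$, which is within (6).

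The singular part is $-\kappa^xn_x\Sigma_x$. The first term of (5) contributes at most $Cs_0^{-d}\tau^{-4}\ell$. For the second term, Lemma 2(a) gives
$$\big|\langle b^{x'}(e_{x'}(z),z),n_x\rangle\big|=\big|\langle b^{x'}(e_{x'}(z),z),n_x-n_{x'}\rangle\big|\le Cs_0^{-d}|\nabla e_x-\nabla e_{x'}| .$$
So its contribution is at most
$$Cs_0^{-2d}\int_A|\nabla e_x-\nabla e_{x'}|\,dz,\qquad A=\{z:e_x(z)\in I,\ |e_x(z)-e_{x'}(z)|\le W\}. \tag{7}$$

*Nearby edges are nearly parallel.* Choose a smooth $\psi$ with $0\le\psi'\le1$ and $|\psi''|\le C/\tau$. Require $\psi'=1$ within distance $\tau/8$ of $I$, and $\psi'=0$ beyond distance $\tau/4$. By Lemma 2(c),
$$\Delta\psi(e_x)\le C\tau^{-3}\mathbf 1_{\mathcal B(x,2Rs_0)} .$$
Thus $\Delta\psi(e_x)$ is a measure. Its total integral is zero, so its total variation is at most $C\tau^{-3}s_0^d$. The same holds for $x'$.

Let $f=\psi(e_x)-\psi(e_{x'})$, and let $f_W$ be its truncation to $[-W,W]$. Then
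$$\int_A|\nabla e_x-\nabla e_{x'}|^2\le\int\langle\nabla f_W,\nabla f\rangle=-\int f_W\,d(\Delta f)\le CW\tau^{-3}s_0^d .$$
Since $\operatorname{vol}A\le Cs_0^d$, Cauchy–Schwarz bounds (7) by $Cs_0^{-d}\tau^{-2}\sqrt\ell$. This proves (6). ∎

### C.2 STEP 2: THE COMPARISON DENSITY

The query point has density
$$k(\zeta,\zeta')=\delta^{-d-1}\phi\big(\operatorname{dist}(\zeta,\zeta')/\delta\big)\big/J_z(\log_zz'),$$
where $\phi$ is identified with its radial profile. We extend $S$ to functions, space-time fields and measures by integration against $k$, using parallel transport for vectors. It commutes with $\partial_t$ and is bounded on $L^1$. Derivatives of order $j$ of its kernel are $O(\delta^{-d-1-j})$.

The gradients of the distance in its two arguments are opposite under parallel transport. The first derivatives of $P$ and of $\log J_z(\log_zz')$ are $O(\delta)$. Integration by parts therefore gives
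$$|DSf-S(Df)|\le C\delta\,S|f|,\qquad|\operatorname{Div}SV-S(\operatorname{Div}V)|\le C\delta\,S|V| . \tag{8}$$

Put $\lambda=\tau^{10}$ and $\ell=C_0\delta/\tau$, with $C_0$ a large constant. For $\zeta\in Q_\tau$, define
$$\zeta^+=(t+\ell/2,z),\qquad r(\zeta)=\frac{Sp(\zeta^+)}{\bar p(\zeta)},\qquad U=\{r>\lambda/2\}.$$
Looking slightly ahead in time keeps us away from regions of small density:
$$p\ge\lambda\bar p(\zeta)/4\quad\text{on }\mathcal B(\zeta,2\delta),\qquad\text{for every }\zeta\in U. \tag{9}$$
Indeed, let $\zeta_1\in\mathcal B(\zeta,2\delta)$ and $\zeta_2\in\mathcal B(\zeta^+,\delta)$. If $\zeta_2$ lies below the graph of $e_x$, then so does $\zeta_1$, by Lemma 2(c) and the choice of $C_0$. Equations (3) and (4) give $p(\zeta_1)\ge p(\zeta_2)-C\tau^{-3}\ell\,\bar p(\zeta)$. Averaging in $\zeta_2$ proves (9).

Let $\chi=\chi_0(r/\lambda)$, where $\chi_0$ is smooth with values in $[0,1]$, vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Define
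$$H=S(1/p)\ \text{ on }U,\qquad q=\chi/H\ \text{ on }U,\qquad q=0\ \text{ off }U .$$
Then $q$ is smooth. On $U$ we have $1/H\le C\bar p$, $|D^jH|\le C\delta^{-j}/(\lambda\bar p)$ and $|D^j\chi|\le C(\lambda\delta)^{-j}$. Hence
$$|D^jq|\le C(\lambda\delta)^{-j}\bar p,\qquad j=0,1,2. \tag{10}$$

A harmonic mean lies between the infimum and the supremum, so $|1/H-p|\le\omega$ on $U$. Where $r\le2\lambda$, we have $p\le2\lambda\bar p+\omega$. Thus $|q-p|\le2\lambda\bar p+2\omega$, and Lemma 3 gives
$$\|q_t-p_t\|_{L^1}\le C\tau\qquad(\tau\le t\le1-\tau). \tag{11}$$

### C.3 STEP 3: THE RESIDUAL IS SMALL

**Lemma 4.** $\ \|\partial_tq+\operatorname{div}(q\,Sv^\dagger)\|_{L^1(Q_\tau)}\le C\tau$.

*Proof.* On $U$, put $\tilde B=S(B/p)/H$. This is an average of nearby values of $PB$, with probability weights $k/(pH)$. Since $q\,(1,Sv^\dagger)=\chi\tilde B$, the residual equals
$$\chi\operatorname{Div}\tilde B+\langle\tilde B,D\chi\rangle .$$
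Consider the measure $\mathfrak m=\mathcal O(Dp)/\bar p+\ell|Dp|$. Its second term absorbs the $O(\ell^2)$ discrepancy between different short parallel transports. Lemmas 2(b) and 3 give
$$\mathfrak m(Q_{\tau/2})\le C\tau^{-3}\sqrt\ell\le C\lambda^2\tau, \tag{12}$$
where we used $\ell\le C\tau^{49}$.

*The divergence term.* Suppose for a moment that $B$ is Lipschitz. Then $\operatorname{Div}(B/p)=-\langle B,Dp\rangle/p^2$ and $D(1/p)=-Dp/p^2$. By (8),
$$\operatorname{Div}\tilde B(\zeta)=\frac1{H(\zeta)}\int k(\zeta,\zeta')\,\frac{\langle P\tilde B(\zeta)-B(\zeta'),\,Dp(\zeta')\rangle}{p(\zeta')^2}\,d\zeta'+O(\delta\bar p).$$
The vector $P\tilde B(\zeta)-B(\zeta')$ is an average of differences of nearby values of $B$. Also $1/(Hp^2)\le C/(\lambda^2\bar p)$ by (9). Therefore
$$|\operatorname{Div}\tilde B|\le C\lambda^{-2}S\mathfrak m+C\delta\bar p\qquad\text{on }U. \tag{13}$$

For the actual $B$, apply this computation to its mollification in time alone, at a scale $a<\delta$. That field is divergence free. It is Lipschitz by (2) and Lemma 2(c), and it satisfies the lower bound (9) on $\mathcal B(\zeta,\delta)$. Its values there are averages of values of $B$ in $\mathcal B(\zeta,2\delta)$, and the derivative of its density is an average of time translates of $Dp$. We obtain (13) with $\mathfrak m$ replaced by its time mollification. Both sides converge pointwise as $a\to0$, because $k$ is smooth. So (13) holds for $B$, and by (12) this term contributes at most $C\tau$.

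*The cutoff term.* This term is supported where $\lambda\le r\le2\lambda$. There we have
$$|\tilde B|\le C(\lambda\bar p+\omega),\qquad |SB(\zeta^+)|\le C\lambda\bar p .$$
Differentiate $r$ using (4) and (8), and write $\tilde B=SB(\zeta^+)+(\tilde B-SB(\zeta^+))$. The second summand is again an average of differences of nearby values of $B$. This gives
$$|\langle\tilde B,D\chi\rangle|\le C\,\mathbf 1_E\,S|Dp|(\zeta^+)+\frac C\lambda S\mathfrak m(\zeta^+)+\frac C\tau(\lambda\bar p+\omega),\qquad E=\{r<3\lambda\}.$$
The last two terms integrate to at most $C\tau$. It remains to show that little of the variation of $p$ occurs at low density.

Put
$$\alpha=\int|D\kappa^x|\mathbf 1\{t<e_x\}\,d\mu^*(x),\qquad\beta=\int\kappa^x\Sigma_x\,d\mu^*(x).$$
By (2), on $Q_{\tau/2}$ we have $|Dp|\le\alpha+C\beta/\tau$ and $\partial_tp\le\alpha-\beta$. Splitting according to whether $e_x-t\ge\sqrt\lambda$, Lemma 2(c) gives
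$$\alpha\le C\tau^{-2}\Big(\frac p{\sqrt\lambda}+s^{-d}\mu^*\{x:0<e_x(z)-t<\sqrt\lambda\}\Big).$$
Since $Sp(\zeta^+)<3\lambda\bar p$ on $E$, Lemma 2(d) yields
$$\int_ES\alpha(\zeta^+)\,d\zeta\le C\tau^{-3}\sqrt\lambda .$$

Next let $\Psi(\zeta)=\min\{Sp(\zeta^+),3\lambda\bar p(\zeta)\}$. Almost everywhere,
$$\partial_t\Psi\le\mathbf 1_E\,(S\alpha-S\beta)(\zeta^+)+C\lambda\bar p/\tau .$$
At every time, $0\le\int\Psi\,dz\le C\lambda$. Integrating over $Q_\tau$ therefore gives $\int_ES\beta(\zeta^+)\,d\zeta\le C\tau^{-3}\sqrt\lambda$. Altogether,
$$\int_ES|Dp|(\zeta^+)\,d\zeta\le C\tau^{-4}\sqrt\lambda=C\tau .\qquad∎$$

### C.4 STEP 4: THE LEARNED FIELD AND THE ODE

On $U$, the bound (9) gives, for $j=0,1$,
$$|D^jS(v-v^\dagger)(\zeta)|\le\frac{C\delta^{-d-1-j}}{\lambda\bar p(\zeta)}\int_{\mathcal B(\zeta,\delta)}|v-v^\dagger|\,p. \tag{14}$$
By Cauchy–Schwarz, $\iint|v-v^\dagger|\,p\le\varepsilon$. Put $\mathrm{Res}=\partial_tq+\operatorname{div}(q\,Sv)$. Combining (10), (14) and Lemma 4,
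$$\|\mathrm{Res}\|_{L^1(Q_\tau)}\le C\tau+\frac{C\varepsilon}{\lambda^2\delta}\le C\big(\tau+\varepsilon\delta^{-7/5}\big), \tag{15}$$
since $\lambda\ge\delta^{1/5}$. Lemma 2(b) and (11) give $\|q_\tau-\rho_0\|_{L^1}\le C\tau$.

The field $Sv$ is smooth, and pushforward by its flow preserves the $L^1$ norm. Duhamel's formula and (11) show that, for $K=\infty$,
$$\sup_{\tau\le t\le1-\tau}\|\mathrm{Law}(Z_t)-p_t\|_{\rm TV}\le C\big(\tau+\varepsilon\delta^{-7/5}\big). \tag{16}$$

### C.5 STEP 5: THE JITTERED EULER SCHEME

We may assume that $h$ is small, since otherwise the theorem is trivial. For a query point $\zeta'=(t',z')$, let $V_{\zeta'}(z)$ be the parallel transport of $v(\zeta')$ from $z'$ to $z$. Cut it off smoothly at a fixed distance from $z'$ smaller than $r_0$. These fields are uniformly bounded in each $C^j$, although $v$ is only measurable.

For such a field $V$ and $0\le a\le h$, the map $z\mapsto\exp_z(aV(z))$ is a diffeomorphism with uniformly bounded derivatives. Taylor's formula in $a$, applied to the change of variables formula, gives
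$$\|(\exp hV)_\#f-f+h\operatorname{div}(fV)\|_{L^1}\le Ch^2\|f\|_{W^{2,1}}. \tag{17}$$

Let $\mathsf T_t$ be the Markov operator of one step taken at time $t$. Conditioning on the query point,
$$\mathsf T_tq_t=\int(\exp hV_{\zeta'})_\#\big(q_t\,k((t,\cdot),\zeta')\big)\,d\zeta' .$$
By (10), the $W^{2,1}$ norms of the functions being pushed forward integrate to at most $C(\lambda\delta)^{-2}$. Thus (17) gives
$$\|\mathsf T_tq_t-q_t+h\operatorname{div}(q_t\,Sv_t)\|_{L^1}\le Ch^2(\lambda\delta)^{-2}.$$
Also $\|\partial_t\operatorname{div}(q_t\,Sv_t)\|_{L^1}\le C(\lambda\delta)^{-2}$. Hence
$$\|\mathsf T_tq_t-q_{t+h}\|_{L^1}\le\int_t^{t+h}\|\mathrm{Res}_a\|_{L^1}\,da+Ch^2(\lambda\delta)^{-2}.$$

Markov operators contract total variation, so these errors add over the $K$ steps. Now use (11), (15), the initial error $C\tau$, and $(\lambda\delta)^{-2}\le\delta^{-12/5}$. This proves the total variation bound for finite $K$.

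Finally, $d_{\mathcal M}(X_{1-\tau},X_1)\le R\tau$. Together with $W_1\le R\|\cdot\|_{\rm TV}$ and $W_2^2\le RW_1$, this gives the Wasserstein bounds. ∎

## D PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* The excess loss of one tuple is bounded, has mean $\mathcal E(v)$, and has variance at most $C\mathcal E(v)$. Let $\hat{\mathcal E}(v)$ be its empirical mean. Bernstein's inequality and a union bound over an $a$-net give
$$\mathbb E\sup_{v\in\mathcal F_n}\Big(|\hat{\mathcal E}(v)-\mathcal E(v)|-\tfrac12\mathcal E(v)\Big)_+\le C\Big(a+\frac{1+\log\mathcal N(\mathcal F_n,a,\|\cdot\|_\infty)}n\Big).$$
Therefore $\mathbb E\,\mathcal E(\hat v)\le C\Delta_n$. Apply Theorem 2 conditionally on the training sample, and then use Jensen's inequality.

For the last assertion, partition $[0,1]\times\mathcal M$ into $O(\ell^{-d-1})$ cells, contained in balls of radius $\ell$ with bounded overlap. Let $\mathcal F_n$ consist of the fields bounded by $R$ that are constant on each cell in a fixed, uniformly smooth local orthonormal frame.

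Extend $B$ to negative times as in Appendix B. On such a ball $\mathcal B$, let $\bar v$ be the $p$-weighted mean of $v^\dagger$, and let $\bar B$ be the unweighted mean of $B$. The Poincaré inequality gives
$$\int_{\mathcal B}|v^\dagger-\bar v|^2p\le C\int_{\mathcal B}|B-\bar B|\le C\ell\,\big(|DB|+|B|\big)(\mathcal B).$$
Cells that meet $\{s\le4\ell\}$ contribute at most $C\ell$ in total. Summing over the other cells with Lemma 2(b) gives $\inf_{\mathcal F_n}\mathcal E\le C\ell\log(1/\ell)$. The entropy at scale $1/n$ is at most $C\ell^{-d-1}\log n$. Take $\ell\asymp n^{-1/(d+2)}$. ∎

*Proof of Corollary 2.* The trajectories are $R$-Lipschitz, so their laws are tight. By (16), every limit law has marginals $\mathrm{Law}(X_t)$. By (11), (14) and Lebesgue differentiation,
$$\int_{Q_\tau}|Sv-v^\dagger|\,p\le C\tau+C\varepsilon/\lambda+\int_{Q_\tau}|Sv^\dagger-v^\dagger|\,p\longrightarrow0 .$$
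So for every smooth function $f$ and continuous field $v'$, (16) gives
$$\mathbb E\Big|f(Z_t)-f(Z_0)-\int_0^t\langle\nabla f,v'\rangle(a,Z_a)\,da\Big|\le \|\nabla f\|_\infty\|v'-v^\dagger\|_{L^1(p)}+o(1).$$
Pass to the limit, and then let $v'\to v^\dagger$ in $L^1(p)$. Every limit law is thus carried by integral curves of $v^\dagger$. By Theorem 1, it is the law of $t\mapsto\Phi_t(Z_0)$. The law of $Z_0$ is fixed and the limiting path is a function of $Z_0$, so the convergence holds in probability. ∎
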